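# THE COMPLEXITY OF PHASE RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a magnitude $f$ and a target $g$, the phase reconstruction problem asks for a phase $\phi$ with $|\widehat{fe^{i\phi}}|^2=g$. We first treat the one-dimensional discrete Fourier transform. It is shown that, unless $\mathrm{NP}\subset\mathrm{BPP}$, no polynomial-time method can always bring the relative least-squares residual below a certain absolute constant. This holds even when $f\equiv1$ and an exact solution is known to exist. When $f$ may vary, exact solvability for data in a cyclotomic field is complete for the existential theory of the reals. With arbitrary real data, every compact real algebraic set occurs, in finitely many disjoint copies, as the set of solutions modulo constant phase. The results on approximation and on solution sets are carried over to the real line, with nonconstant $f$.

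## 1. Introduction

A thin lens with transparency $f$ and profile $\phi$ produces the far-field intensity $G[\phi]=|\widehat{fe^{i\phi}}|^2$. The equation $G[\phi]=g$ is basic in diffractive optics and microscopy, and is known in quantum mechanics as the Pauli problem. Since the work of Gerchberg and Saxton [9] it has been attacked by iteration; see Fienup [7].

Dobson [4], noting that no direct method was known, studied the minimization of
$$J[\phi]=\tfrac12\|G[\phi]-g\|_2^2 .$$
He proved that Newton's method converges locally on a regularized problem. In his experiments, which use the discrete Fourier transform, nearly every starting point led to a close fit, although the phases found were often very different. This raises three questions. Can some efficient method always find a close fit when an exact one exists? Is there a direct method? What can the set of solutions look like?

In this paper we answer the first question negatively, under a standard complexity assumption, already for uniform illumination. For general $f$ we show that exact solvability is as hard as the solvability of arbitrary real polynomial systems, that solutions need not be expressible by radicals, and that any closed manifold can occur in the solution set. These are worst-case results. The constant we obtain is small and is not computed, and nothing is claimed about smooth or typical targets.

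Several related problems are known to be NP-hard. Sahinoglou and Cabrera [15] treat the Fourier magnitude together with one time sample, and Fickus, Mixon, Nelson and Wang [6] treat real measurement frames. The closest work is the recent preprint [17], which proves NP-hardness of exact optimization for *binary* phase masks. As far as we know, hardness has not previously been proved for the problem above, with unrestricted phases and both magnitudes given, in either exact or approximate form. Infinite families of solutions were constructed by Janssen [12] and Ismagilov [11].

The paper is organized as follows. Section 2 states the discrete problem. In Section 3 we prove hardness of approximation by showing that a close fit yields an approximate tiling of a cyclic group. Section 4 treats exact solutions, and Section 5 passes to the continuous transform. The Appendix builds arithmetic from small phase problems, following the plan of the universality theorem for planar linkages [13].

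## 2. The discrete phase reconstruction problem

Write $e(t)=e^{2\pi it}$ and $\mathbb Z_N=\mathbb Z/N\mathbb Z$, and let
$$\hat u(\xi)=N^{-1/2}\sum_{x\in\mathbb Z_N}u(x)e(-x\xi/N).$$
Norms on $\mathbb Z_N$ use counting measure, $\langle\cdot\rangle$ denotes an average, and $C$ denotes an absolute constant which may change from line to line. We assume that the data $f,g\ge0$ satisfy $\|f\|_2^2=\|g\|_1>0$. They are *cyclotomic* if each $f(x)^2$ and $g(\xi)$ is given as a polynomial in $e(1/N)$ with rational coefficients.

The *solution set* $\Sigma(f,g)$ is the set of all $u$ with $|u|=f$ and $|\hat u|^2=g$, modulo unimodular constants. The relative residuals are
$$\rho_p[\phi]=\|G[\phi]-g\|_p/\|g\|_p,\qquad p=1,2 .$$
Thus $\rho_2^2=2J/\|g\|_2^2$. By the Cauchy–Schwarz inequality, the Gerchberg–Saxton error $\|\sqrt G-\sqrt g\|_2/\|f\|_2$ is at least $\rho_1/2$. Since $G$ and $g$ have equal mass, for any set $K$ we have
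$$\|G-g\|_1\le 2|K|^{1/2}\|G-g\|_2+2\|g1_{K^c}\|_1. \tag{1}$$
The same definitions and inequalities apply on $\mathbb R^d$.

A subset $S$ of an abelian group is a *$B_3$ set* if the sum of three elements of $S$, repetitions allowed, determines them up to order. The differences $s-s'$, $s\ne s'$, are then distinct. For example, with $D=4L^3$,
$$\{j+Dj^2+D^2j^3:1\le j\le L\}\subset\mathbb Z_{D^3} \tag{2}$$
is a $B_3$ set of size $L$, because three power sums determine a triple. Moment estimates like the next one are used for stable phase retrieval in [2].

**LEMMA 2.1.** *Let $S\subset\mathbb Z_n$ be a $B_3$ set and let $P(r)=|\sum_{s\in S}c_se(sr/n)|^2$, where $\sigma=\sum|c_s|^2\le1$. Then for every $Q\ge0$,*
$$\langle PQ\rangle\ge2\sigma^2-\sum|c_s|^4-\big(6\langle|P-Q|\rangle\big)^{1/2}.$$

*Proof.* Expansion gives $\langle P^2\rangle=2\sigma^2-\sum|c_s|^4$ and $\langle P^3\rangle\le6$. Now use $P^2-PQ\le P^{3/2}|P-Q|^{1/2}$ and the Cauchy–Schwarz inequality. □

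## 3. Hardness of the least-squares problem

By a *copy* of $S$ we mean a translate of $S$ or of $-S$. We first show that a $B_3$ set can be stably recognized from its intensity.

**LEMMA 3.1.** *Let $S\subset\mathbb Z_n$ be a $B_3$ set of size $k\ge1$. Suppose that $|y|=1_T$ and $\big\||\hat y|^2-|\hat1_S|^2\big\|_1\le\eta k$. Then some copy $S'$ of $S$ satisfies*
$$|S'\setminus T|\le C(\eta+1/k)^{1/4}k .$$

*Proof.* We may assume that $\eta+1/k$ is small. By Plancherel's theorem, $\big||T|-k\big|\le\eta k$. Call two points *adjacent* if their difference is a nonzero element of $S-S$, and let $A$ be the number of adjacent ordered pairs in $T$. For $P=n|\hat1_S|^2/k$ and $Q=n|\hat y|^2/k$, Lemma 2.1 and direct expansion give
$$2-1/k-\sqrt{6\eta}\le\langle PQ\rangle\le(k|T|+A)/k^2 .$$
Hence at most $\delta|T|^2$ ordered pairs in $T$ are nonadjacent, where $\delta=C(\eta+1/k)^{1/2}$.

Choose $x_0\in T$ with at most $\delta|T|$ non-neighbors in $T$, and then a neighbor $x_1\in T$ with at most $2\delta|T|$ non-neighbors. Each neighbor of $x_0$ is uniquely of the form $x_0+s-s'$ with $s\neq s'$ in $S$. If the neighbors labelled $(s_1,s_1')$ and $(s_2,s_2')$ are adjacent, then
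$$s_1+s_2'+s_3'=s_1'+s_2+s_3$$
for some $s_3,s_3'\in S$. This forces $s_1=s_2$ or $s_1'=s_2'$.

Let $x_1$ have label $(s_1,s_1')$. The common neighbors of $x_0$ and $x_1$ in $T$ therefore split into sets $T_1\subset x_0+s_1-S$ and $T_2\subset x_0-s_1'+S$, with no adjacency between them. Thus $|T_1|+|T_2|\ge(1-3\delta)|T|$ and $|T_1||T_2|\le\delta|T|^2$. The larger set has at least $(1-3\delta-\sqrt\delta)|T|$ elements. □

Our source of hardness is the following consequence of the PCP theorem [5]. *There is a $\gamma\in(0,1)$ such that it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic.* We call graphs of the second kind *frustrated*. By taking disjoint copies, we may assume that the number $M$ of edges is large.

Choose a prime $p\in[M^{1.1},2M^{1.1}]$. Put $k=p/M$ and $n=3p$, and identify $\mathbb Z_n$ with $\mathbb Z_p\times\mathbb Z_3$. Let $I$ be the set of all vertices and edges, so that $L=|I|=7M/5$. For an edge $\ell$, let $\bar\ell\subset I$ consist of $\ell$ and its two ends. Assign independent uniformly random edges $\ell(z)$ to the points $z\in\mathbb Z_p$, and define the *tiles*
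$$A_t=\{z:t\in\overline{\ell(z)}\},\qquad S_t=A_t\times\{0\},\qquad t\in I .$$
Note that $\sum_t|S_t|=n$. Given a proper coloring, color each edge with the color missing from its ends. If $c_t$ denotes the color of $t$, the translates $A_t\times\{c_t\}$ then partition $\mathbb Z_n$.

**LEMMA 3.2.** *With probability tending to one as $M\to\infty$, the following hold.*

(a) *Every tile has at most $6k$ points, and all but $M^{3/4}$ of the tiles are $B_3$ sets.*

(b) *If the graph is frustrated, then for every choice of copies $S_t'$ of the tiles, at least $\gamma p/10$ points of $\mathbb Z_n$ are not covered exactly once.*

*Proof.* Each $A_t$ contains points independently with probability $1/M$ or $5/M$, so the size bound follows from Chernoff's inequality. After cancellation, a violation of the $B_3$ property is one of finitely many nontrivial linear equations in $j\le6$ distinct points. Each has at most $p^{j-1}$ solutions. A given tile therefore fails with probability $O(k^6/p)=O(M^{-1/2})$, and Markov's inequality gives (a).

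For (b), fix maps $\sigma_t(z)=\pm z+\tau_t$ and colors $c_t$, and let $S_t'=\sigma_t(A_t)\times\{c_t\}$. For $x\in\mathbb Z_p$, let $W(x)\in\mathbb Z^3$ record how often the three points $(x,c)$ are covered. With $\mathbf e_c$ the standard basis vectors,
$$W(x)=\sum_zV_z(\ell(z)),\qquad V_z(\ell)=\sum_{t\in\bar\ell,\ \sigma_t(z)=x}\mathbf e_{c_t}.$$
The summands are independent. Put $\mathbf 1=(1,1,1)$ and $\eta=\Pr(W(x)\ne\mathbf 1)$. We claim that $\eta\ge\gamma/9$.

We may assume $\eta<1/9$. The characteristic functions $\chi_z(\theta)$ of the summands satisfy $\prod_z|\chi_z|\ge1-2\eta$, so
$$\sum_z(1-|\chi_z(\theta)|^2)\le-2\log(1-2\eta)\le8\eta .$$
Let $v_z$ be a most likely value of $V_z$. The average of $|\chi_z|^2$ over the torus is at most $\Pr(V_z=v_z)$. Hence $\sum_z\Pr(V_z\ne v_z)\le8\eta$, and since $9\eta<1$ we must have $\sum_zv_z=\mathbf 1$.

Now evaluate all the $V_z$ at a *single* random edge $\ell$. By the union bound,
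$$\sum_{t\in\bar\ell}\mathbf e_{c_t}=\sum_zV_z(\ell)=\mathbf 1$$
with probability at least $1-8\eta$. Such an edge is not monochromatic, so $\gamma\le8\eta$. This proves the claim.

The number $\Delta$ of points $x$ with $W(x)\ne\mathbf 1$ thus has mean at least $\gamma p/9$. Changing one $\ell(z)$ changes $\Delta$ by at most 6. The bounded differences inequality [14] gives
$$\Pr(\Delta<\gamma p/10)\le\exp\big(-2(\gamma p/90)^2/(36p)\big).$$
There are only $(6p)^L=e^{o(p)}$ choices of the $\sigma_t$ and $c_t$, and (b) follows. □

We can now prove the first main result.

**THEOREM 3.3.** *There are a constant $\epsilon>0$ and a randomized polynomial-time algorithm which converts a Boolean formula into a length $N$ and a cyclotomic target $g$ such that, with $f\equiv1$:*

(a) *if the formula is satisfiable, then $J[\phi]=0$ for some $\phi$;*

(b) *otherwise, with probability at least $0.9$, every $\phi$ has $\rho_1[\phi]\ge\epsilon$ and $\rho_2[\phi]\ge\epsilon$.*

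*Consequently, unless $\mathrm{NP}\subset\mathrm{BPP}$, no randomized polynomial-time algorithm finds a phase with $\min(\rho_1,\rho_2)\le\epsilon/2$, with probability at least $2/3$, for every exactly solvable target.*

The conclusion covers any combination of regularization, Newton steps and random restarts which runs in polynomial time.

*Proof.* Pass from the formula to a graph and form the tiles. Let $B=\{b_t:t\in I\}\subset\mathbb Z_m$ be the set (2), and put $N=nm$. We use the Cooley–Tukey factorization [3]. For $0\le a<n$ and $0\le b<m$, define
$$y_b(a)=\frac{e(-ab/N)}m\sum_{s\in\mathbb Z_m}u(a+ns)e(-sb/m).$$
Then
$$|\hat u(b+mr)|^2=m|\hat y_b(r)|^2,\qquad r\in\mathbb Z_n. \tag{3}$$
Define $g(b_t+mr)=m|\hat1_{S_t}(r)|^2$, and let $g=0$ elsewhere. Then $\|g\|_1=N$.

Suppose that translates $S_t'$ partition $\mathbb Z_n$. Set $u(x)=e(xb_t/N)$ when $x\bmod n\in S_t'$. Then $y_{b_t}=1_{S_t'}$ and all other $y_b$ vanish, so (3) proves (a).

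For (b), assume the conclusions of Lemma 3.2, and let $u=e^{i\phi}$ have $\rho=\rho_1[\phi]\le1$. For each $a$, the vector $(y_b(a))_b$ has norm one. By (3), the numbers $\rho_a=\sum_{b\notin B}|y_b(a)|^2$ satisfy $\sum_a\rho_a\le\rho n$.

Project the unimodular function $s\mapsto u(a+ns)$ onto the frequencies in $B$, and let $P$ be the squared modulus of the projection. Then $\langle|P-1|\rangle\le2\sqrt{\rho_a}$. Lemma 2.1 with $Q=1$ gives
$$\max_{b\in B}|y_b(a)|^2\ge2(1-\rho_a)^2-1-\sqrt{12}\,\rho_a^{1/4}\ge1-8\rho_a^{1/4}.$$
(This step is an analogue of the Friedgut–Kalai–Naor theorem [8].)

For each $a$, keep one largest entry in $B$, normalize it to modulus one, and set the others to zero. We obtain functions $y_t'$ with $|y_t'|=1_{T_t}$, where the $T_t$ partition $\mathbb Z_n$, and
$$\sum_t\|y_t'-y_{b_t}\|_2^2\le16\sum_a\rho_a^{1/4}\le16n\rho^{1/4}.$$
By (3) and the Cauchy–Schwarz inequality,
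$$\sum_t\big\||\hat y_t'|^2-|\hat1_{S_t}|^2\big\|_1\le8n\rho^{1/8}+n\rho\le9n\rho^{1/8}.$$

Apply Lemma 3.1 to each $B_3$ tile, and take $S_t'=S_t$ for the other tiles, which have total size $o(n)$. Since $L=o(n)$, Hölder's inequality gives
$$\sum_t|S_t'\setminus T_t|\le Cn\rho^{1/32}+o(n).$$
The sum $\sum_t|T_t\setminus S_t'|$ has the same value, because both families have total size $n$. Every point not covered exactly once by the $S_t'$ is counted in one of these sums. Lemma 3.2(b) therefore bounds $\rho$ below by a positive constant.

It remains to treat $\rho_2$. The quantity $n\|\hat1_{S_t}\|_4^4$ is at most $2|S_t|^2$ for a $B_3$ tile, and at most $|S_t|^3$ for any tile. Lemma 3.2(a) thus gives $\|g\|_2^2\le Cm^2Mk^2/n$. The support $K$ of $g$ has at most $Ln$ points, so
$$|K|\,\|g\|_2^2\le C\|g\|_1^2. \tag{4}$$
By (1), $\rho_1\le C\rho_2$, which completes (b). For the last assertion, run the supposed algorithm on $g$ and evaluate the residuals of its output. □

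On an $n\times m$ array, (3) holds with the factor $e(-ab/N)$ omitted. The same proof therefore applies to the two-dimensional transform.

## 4. Exact solutions

We now allow $f$ to vary. Fix $q=30$. A *constraint* on unimodular variables $z_i$ is an equation
$$|\hat v|^2=h\ \text{ on }\mathbb Z_q,\qquad v(j)=c_jz_{i(j)}, \tag{5}$$
where the indices $i(j)$, the coefficients $c_j\in\mathbb C$ and the function $h\ge0$ are given, and $\|c\|_2^2=\|h\|_1$. A *system* is a finite list of constraints in which every variable occurs. It is *admissible* if all its constants lie in $\mathbb Q(e(1/120))$. The next lemma merges a system into a single phase problem.

**LEMMA 4.1.** *For every system there are data $f,g$ on some $\mathbb Z_N$ and an injective linear map $z\mapsto u$ which carries the solutions of the system onto $\{u:|u|=f,\ |\hat u|^2=g\}$. For admissible systems the data are cyclotomic and computable in polynomial time.*

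*Proof.* Add for each variable $z_i$ the trivial constraint with $v=z_i\delta_0$ and $h=1/q$. Number the constraints $a=0,1,\dots$, and call $(a,j)$ a *slot* if $c_{a,j}\ne0$.

Introduce one *test* for each constraint. Introduce also one *link* for each slot of the original system, joining it to the slot of the trivial constraint of the same variable. Label the tests and links by a set $B\subset\mathbb Z_n$ of the form (2). All constraint numbers are then less than $n/2$. Let $w(a,b,j)=c_{a,j}$ if $b$ is the test of $a$ or a link ending at $(a,j)$, and let $w(a,b,j)=0$ otherwise.

Put $N=qn^2$, which is divisible by 120. Every $u$ on $\mathbb Z_N$ has a unique representation
$$u(a+nj+nqs)=n^{-1/2}\sum_bX(a,b,j)\,e\Big(\frac{jb}{nq}+\frac{sb}n\Big), \tag{6}$$
where $0\le a,b,s<n$ and $0\le j<q$. If $\hat X$ denotes the transform in $j$, then
$$\hat u(b+nk+nqr)=n^{-1/2}\sum_a\hat X(a,b,k)\,e\Big(-\frac{ab}N-\frac{ak}{nq}-\frac{ar}n\Big). \tag{7}$$
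Let $u_0$ correspond to $X=w$, and set $f=|u_0|$. Set $g=|\hat u_0|^2$, except that $g(b+nk+nqr)=h_a(k)/n$ when $b$ is the test of $a$.

Let $u$ solve this problem. By (7), $X(a,b,j)=0$ for $b\notin B$. By (6), it also vanishes unless $(a,j)$ is a slot. Fix a slot, and abbreviate the entries to $X_b$ and $w_b$. Since the differences in $B$ are distinct, $|u|=|u_0|$ gives
$$X_b\overline{X_{b'}}=w_b\overline{w_{b'}}\quad(b\ne b'),\qquad\sum|X_b|^2=\sum|w_b|^2 .$$
The vector $(w_b)$ has at least two nonzero entries, all of equal modulus. So $(X_b)$ has the same support, and $|\sum X_b\overline{w_b}|=\sum|w_b|^2$. This is equality in the Cauchy–Schwarz inequality. Hence
$$X(a,b,j)=s_{a,j}w(a,b,j),\qquad|s_{a,j}|=1 .$$

If $b$ links $(a,j)$ to $(a',j')$, the sum (7) has two nonzero terms. Since $2(a-a')\ne0$ in $\mathbb Z_n$, its modulus is correct for all $r$ exactly when $s_{a,j}=s_{a',j'}$. Thus all slots of a variable carry one value $z_i$. If $b$ is the test of $a$, the sum has one term, and its modulus is correct exactly when (5) holds. Conversely, every solution $z$ of the system defines in this way a solution $u$. □

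The class $\exists\mathbb R$ consists of the decision problems which reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP. By [1], it is $\exists\mathbb R$-hard to decide whether a list of equations of the forms
$$x=1,\qquad x+y=z,\qquad xy=1 \tag{8}$$
has a solution with all variables in $[1/2,2]$.

**THEOREM 4.2.** (a) *For cyclotomic data on $\mathbb Z_N$, deciding whether $\min J=0$ is $\exists\mathbb R$-complete.*

(b) *For every compact real algebraic set $Z$ there are data on some $\mathbb Z_N$ such that $\Sigma(f,g)$ is homeomorphic to $Z\times F$, with $F$ finite and nonempty.*

(c) *There are solvable cyclotomic data for which no solution $u$ has all its entries expressible by radicals over $\mathbb Q$.*

*Proof.* (a) Membership holds because $e(1/N)$ is specified by $\omega^N=1$ and rational bounds on its real and imaginary parts. For hardness, substitute $(5+3x)/4$ for each variable $x$ in (8), so that the range becomes $[-1,1]$. Up to renaming variables, only finitely many polynomials occur. Apply Lemma A.3 and then Lemma 4.1.

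(b) Scale $Z$ into the open cube and apply the same two lemmas.

(c) Apply them to $32x^5-2x-1$, which has a root in $(-1,1)$. By the construction, this root is a rational function of the entries of any solution $u$, with coefficients in a cyclotomic field. But $y^5-y-1$ has Galois group $S_5$. □

Every closed smooth manifold is diffeomorphic to a real algebraic set [16], so it occurs as a union of components of a solution set.

## 5. The continuous problem

We embed the discrete problem in $L^2(\mathbb R)$ by means of combs, an idea also used in [10, 12]. The point to be proved is that no new solutions or near-solutions appear.

Let $\beta(x)=\cos2\pi x$ on $[-\frac14,\frac14]$ and $\beta=0$ elsewhere. Then $\|\beta\|_2^2=\frac14$ and $\hat\beta(\xi)=\cos(\pi\xi/2)/(\pi(1-\xi^2))$.

**LEMMA 5.1.** *Let $y\in L^2[-\frac14,\frac14]$, $c\ge0$, $\tau\in\mathbb R$, and*
$$D=\sum_{l\in\mathbb Z}\big||\hat y(\tau+l)|^2-c^2\hat\beta(\tau+l)^2\big| .$$
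*Then $\operatorname{dist}(y,\mathbb C\beta)^2\le D+Cc\sqrt D$.*

*Proof.* The function $|\hat y|^2-c^2\hat\beta^2$ is the transform of a continuous function $R$ supported in $[-\frac12,\frac12]$. Expansion in the basis $e((\tau+l)x)$ gives $|R|\le D$. Hence $|\hat R|\le D$ everywhere, and $\big|\|y\|_2^2-c^2/4\big|=|R(0)|\le D$.

Write $y=A\beta+A'\sin2\pi x+y'$, orthogonally on $[-\frac14,\frac14]$. Comparison with $c\beta$ gives
$$\|y'\|_2^2=\|y\|_2^2-2|\hat y(1)|^2-2|\hat y(-1)|^2\le5D .$$
Evaluation of $\hat y(0)$ now gives $|A|\ge c-C\sqrt D$. The squared distance equals $\|y\|_2^2-|A|^2/4$, and the estimate follows. □

Put $w(x)=\hat\beta(x/N)$. For $v$ on $\mathbb Z_N$, extended periodically, let $Ev(x)=w(x)\sum_jv(j)\beta(x-j)$. Then
$$\widehat{Ev}(\xi)=N^{1/2}\sum_k\hat v(k)\hat\beta(k/N)\beta(N\xi-k).$$
In both sums the terms have disjoint supports. Accordingly, define
$$f^\sharp=|Ef|,\qquad g^\sharp(\xi)=N\sum_kg(k)\hat\beta(k/N)^2\beta(N\xi-k)^2 .$$
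These functions are continuous and lie in $L^1\cap L^\infty$. Set $\mathcal E=\|f^\sharp\|_2^2=\|g\|_1/16$ and
$$\mathcal D(U)=\big\||U|^2-(f^\sharp)^2\big\|_1+\big\||\hat U|^2-g^\sharp\big\|_1 .$$
Since $\sum_l\hat\beta(\tau+l)^2=\frac14$ for every $\tau$,
$$16\,\mathcal D(Ev)=\big\||v|^2-f^2\big\|_1+\big\||\hat v|^2-g\big\|_1. \tag{9}$$

**LEMMA 5.2.** *There is an absolute $\theta>0$ such that if $U\in L^2(\mathbb R)$ and $\mathcal D(U)\le\eta\mathcal E$, with $0\le\eta\le1$, then $\|U-Ev\|_2^2\le C\eta^\theta\mathcal E$ for some $v$.*

*Proof.* Call a quantity *negligible* if it has a bound of the stated form. A change of $U$ with negligible squared norm keeps $\mathcal D(U)$ negligible. We make four such changes.

First, discard the part of $\hat U$ outside the intervals $|N\xi-k|\le\frac14$. For $0\le t<N$ and $|s|\le\frac14$, put
$$y_t(s)=N^{-1}\sum_k\hat U\Big(\frac{s+k}N\Big)e(kt/N).$$
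By Fourier inversion, $U(x)=\hat y_t(-x/N)$ for almost every $t$ and all $x\in t+N\mathbb Z$.

Second, apply Lemma 5.1 to $y_t$ with $c=\sum_jf(j)\beta(t-j)$. The resulting numbers $D$ have integral at most $\mathcal D(U)$ over $[0,N)$, and $\int_0^Nc^2\,dt=4\mathcal E$. By the Cauchy–Schwarz inequality, projecting each $y_t$ onto $\mathbb C\beta$ is a negligible change. Afterwards $U=aw$, with $a$ of period $N$.

Third, discard the part of $a$ outside $\mathbb Z+[-\frac14,\frac14]$. Then $a(x)=\sum_ja_j(x-j)$, with $a_j$ supported in $[-\frac14,\frac14]$. Putting $Y_k=N^{-1/2}\sum_{j\in\mathbb Z_N}e(-jk/N)a_j$, we have
$$\hat U(\xi)=N^{1/2}\sum_k\hat Y_k(k/N)\beta(N\xi-k).$$

Finally, for $0\le k<N$ apply Lemma 5.1 to $Y_k$, with $\tau=k/N$ and $c^2=g(k)$. The numbers $D$ have sum at most $4\mathcal D(U)$, and the numbers $c^2$ have sum $16\mathcal E$. So projecting each $Y_k$ onto $\mathbb C\beta$ is negligible, and it leaves $U=Ev$. □

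**THEOREM 5.3.** (a) *After decreasing $\epsilon$, assertions (a) and (b) of Theorem 3.3 hold on $\mathbb R$ for the data $1^\sharp,g^\sharp$, with $\phi$ ranging over all measurable functions.*

(b) *For every $d\ge1$ and every compact real algebraic set $Z$, there are continuous data in $L^1\cap L^\infty(\mathbb R^d)$ whose solution set, in the $L^2$ topology, is homeomorphic to $Z\times F$, with $F$ finite and nonempty.*

*Proof.* (a) By (9), $E$ takes solutions to solutions. Conversely, suppose that the continuous residual $\rho_1$ is small. Lemma 5.2 and (9) give a $v$ with both relative intensity errors small, uniformly in $N$. Normalizing its entries to modulus one changes $v$ by at most $\||v|^2-1\|_1$ in squared norm. The discrete residual $\rho_1$ is then small too.

To compare $\rho_1$ with $\rho_2$, apply (1) with $K=\operatorname{supp}g^\sharp\cap[-R,R]$, $R\ge1$. We have
$$|K|\le CR|\operatorname{supp}g|/N,\qquad\|g^\sharp\|_2^2\le CN\|g\|_2^2,\qquad\|g^\sharp1_{K^c}\|_1\le CR^{-3}\mathcal E .$$
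By (4), $\rho_1\le C(R^{1/2}\rho_2+R^{-3})$. Take $R$ to be a large constant.

(b) For $d=1$, combine Theorem 4.2(b) with (9) and the case $\eta=0$ of Lemma 5.2. For $d>1$, write $x=(x_1,x')$ and use the data $f^\sharp(x_1)e^{-\pi|x'|^2}$ and $g^\sharp(\xi_1)e^{-2\pi|\xi'|^2}$. They force equality in Heisenberg's inequality in each of the variables $x'$. Hence every solution has the form $U(x_1)e^{-\pi|x'|^2}$. □

## A. Appendix: arithmetic with phase constraints

Systems are invariant under a common rotation of their variables, so we normalize a reference variable $z_0$ to be 1. The *value* of a variable $e^{i\alpha}$ is $\tan\alpha$. A variable may be multiplied by a unimodular constant before it enters a constraint, and rotations by multiples of $3^\circ$ are admissible. We call $\delta>0$ *Pythagorean* if $\delta=\tan\alpha$ with $e^{i\alpha}\in\mathbb Q(i)$. Such numbers are rational and can be arbitrarily small.

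The basic relation below is a form of the equation of Hooke's universal joint.

**LEMMA A.1.** *Let $\kappa_3=2\sqrt2$ and $\kappa_5=4/3$. For $\mu\in\{3,5\}$ there is an admissible constraint in four variables $p,\ pe^{i\psi},\ pe^{i\alpha},\ w$ whose solutions are the regular ones,*
$$\tan\alpha=\kappa_\mu\sin\psi,\qquad w=ipe^{i(\psi+\alpha)},$$
*together with exceptional ones, all of which have $\sin\alpha=\cos\psi=0$.*

*Proof.* On $\mathbb Z_\mu$ let $\nu=(1-\delta_0)/\sqrt{\mu-1}$, $c=\mu^{-1/2}$ and $s=\sqrt{1-c^2}$. Then $\hat\delta_0=c\delta_0+s\nu$ and $\hat\nu=s\delta_0-c\nu$. On $\mathbb Z_{30}\cong\mathbb Z_2\times\mathbb Z_\mu\times\mathbb Z_{15/\mu}$ take
$$v=\big[\delta_0\otimes(z_1\delta_0+z_2\nu)+\delta_1\otimes(z_3\delta_0+z_4\nu)\big]\otimes\delta_0 .$$
Put $a_\pm=z_1\pm z_3$ and $b_\pm=z_2\pm z_4$. For a suitable rational $h$, (5) says that $|ca_\pm+sb_\pm|^2=|sa_\pm-cb_\pm|^2=2$. Since $\kappa_\mu=2cs/(s^2-c^2)$, this is equivalent to
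$$|a_\pm|^2+|b_\pm|^2=4,\qquad|a_\pm|^2-|b_\pm|^2=2\kappa_\mu\operatorname{Re}(\overline{a_\pm}b_\pm). \tag{10}$$

Normalize $z_1=1$ and write $z_3=e^{i\theta}$. The first equations say that $z_4/z_2$ is $-e^{i\theta}$ or $-e^{-i\theta}$, and the left side of the second is then $\pm4\cos\theta$.

In the first case $\operatorname{Re}(\overline{a_\pm}b_\pm)=\pm2\sin\theta\operatorname{Im}z_2$, so (10) becomes $\cos\theta=\kappa_\mu\sin\theta\operatorname{Im}z_2$. In the second case $\overline{a_\pm}b_\pm=(1-e^{-2i\theta})z_2$ for both signs, which forces $\cos\theta=\operatorname{Re}z_2=0$. Now set $(z_1,z_2,z_3,z_4)=(p,-pe^{i\psi},ipe^{i\alpha},w)$. □

We denote this constraint by $H_\mu(\psi,\alpha)$ and call $p$ its *base*. The variable $w$ is always new, and the base is $z_0$ unless stated otherwise. We need three devices. All coverings below have finite nonempty fibers.

*Stops.* Let $\delta<\tan5^\circ$ be Pythagorean, and put $c=\arctan\frac43-\arctan\delta$. With new angles $\psi_j$, impose
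$$H_5(\psi_1,\alpha-c),\qquad H_5(\psi_2,\alpha+c),\qquad H_5(\psi_3,\alpha-15^\circ).$$
These are solvable exactly when all three second arguments lie within $\arctan\frac43\approx53.1^\circ$ of a multiple of $180^\circ$, that is, when $|\tan\alpha|\le\delta$. For $|\tan\alpha|<\delta$, none of their tangents is $0$ or $\pm\frac43$. The solutions therefore form a covering of $(-\delta,\delta)$.

*Gears and wires.* With new angles $\psi,\psi'$, impose
$$H_5(\psi,\alpha),\qquad H_3(\psi,\alpha'),\qquad H_5(\psi',\psi-30^\circ).$$
The last constraint excludes $\cos\psi=0$, since $\tan60^\circ>\frac43$. Hence
$$\tan\alpha'=\lambda\tan\alpha,\qquad\lambda=3/\sqrt2 .$$
Given small values in this relation, and either sign of each variable, there are two choices of $\psi$ and then two of $\psi'$, all varying continuously. Two such gears back to back form a *wire*. A wire equates the values of two variables, and its solutions form a covering of the pairs with equal small values.

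*Mirrors.* Let $y=pe^{i\psi}$ and $y'=pe^{i\psi'}$. For $c=30^\circ,36^\circ,45^\circ,60^\circ$ impose, with base $p$ and a new angle $\alpha_c$,
$$H_5(\psi+c,\alpha_c),\qquad H_5(\psi'+180^\circ-c,\alpha_c).$$
At most two values of $c$ can involve an exceptional solution. The others give $\sin(c+\psi)=\sin(c-\psi')$, whence $yy'=p^2$. Conversely, if $yy'=p^2$ and $\psi$ is within $10^\circ$ of a multiple of $90^\circ$, there are no exceptional solutions, and each $\alpha_c$ has two continuously varying choices.

Two mirrors with a common new base impose $y_1y_2=y_3y_4$. Their solutions form a covering of the quadruples which satisfy this relation and have all $y_j$ near $\pm1$.

Call a continuous germ $\Phi$ with $\Phi(0)=0$ *computable* if there is an admissible system, with marked input and output variables, having the following property. For some open cube about 0, the solutions with input values in the cube form a covering of it, and on them the output values are given by $\Phi$.

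**LEMMA A.2.** *Every polynomial with rational coefficients and no constant term is computable.*

*Proof.* By joining systems with wires, we see that tuples and compositions of computable germs are computable. The inverse of a computable local homeomorphism is computable as well: confine the inputs by stops to a cube on which it is injective, and exchange inputs and outputs. An input can be held at 0, or at a small Pythagorean value, by wiring it to a multiple of $z_0$.

Gears compute $\lambda^{\pm1}t$, and mirrors compute
$$t\oplus s=\frac{t+s}{1-st},\qquad t\ominus s=\frac{t-s}{1+st}.$$
Thus for $j=0,\pm1$ we can compute
$$L_j(s,t)=\lambda^j\big[(\lambda^{-j}t)\ominus(\lambda^js)\big]=\frac{t-\lambda^{2j}s}{1+st}.$$
These satisfy $L_1+\lambda^2L_{-1}=(1+\lambda^2)L_0$, and $(L_1,\lambda^2L_{-1})$ is a local diffeomorphism at 0. Hence $(v+v')/(1+\lambda^2)$ is computable. Setting $v'=0$ and inverting gives multiplication by $1+\lambda^2$. We obtain addition, and then all rational linear maps.

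Fix a Pythagorean $t_0$ so small that the wires and the systems for $\oplus$ and subtraction operate on $(-3t_0,3t_0)$. Then
$$h(t)=\frac{(t\oplus t_0)-t_0}{1+t_0^2}=\frac t{1-t_0t}$$
is computable. Since $h(t)+h(-t)=2h(t_0t^2)$, so is $t^2$. Products follow by polarization. □

**LEMMA A.3.** *Let $Z$ be the set of common zeros in $[-1,1]^k$ of finitely many real polynomials. There is a system whose normalized solutions are mapped onto $Z$ by the values of $k$ of its variables, divided by a rational number $\delta$. If $Z\subset(-1,1)^k$, the normalized solutions form a space homeomorphic to $Z\times F$, with $F$ finite and nonempty.*

*For rational polynomials the system is admissible. If they come from a fixed finite list, up to renaming variables, it is constructed in polynomial time.*

*Proof.* Suppose first that the coefficients are rational. Replace each polynomial $P$ by a homogenization $\tau^rP(t/\tau)$ of positive degree, and take a system computing it. Choose a Pythagorean $\delta$ so small that all these systems and the wires operate on a neighborhood of $[-\delta,\delta]$. Hold $\tau$ at $\delta$. Wire the other inputs to $k$ variables confined by stops to $[-\delta,\delta]$.

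This system has solutions over every point of $[-\delta,\delta]^k$, and over no other point. Over the open cube they form a covering, which is trivial because the cube is contractible.

Now require each output variable $y$ to have value zero. This is the constraint $|z_0\pm iy|^2=2$, which has the form (5) on the factor $\mathbb Z_2$ and needs no new variable. It retains exactly the solutions over $\delta Z$. For a fixed list of polynomials, $\delta$ and all the devices are fixed, so the construction takes polynomial time.

For real coefficients, multiply each $P$ by a small constant and regard its coefficients as further inputs. These are held fixed by wires to unimodular multiples of $z_0$. □

## REFERENCES

[1] Abrahamsen, M., Adamaszek, A., and Miltzow, T., *The art gallery problem is ∃ℝ-complete,* J. ACM **69** (2022), article 4.

[2] Christ, M., Pineau, B., and Taylor, M.A., *Examples of Hölder-stable phase retrieval,* arXiv:2205.00187.

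[3] Cooley, J.W., and Tukey, J.W., *An algorithm for the machine calculation of complex Fourier series,* Math. Comp. **19** (1965), 297–301.

[4] Dobson, D.C., *Phase reconstruction via nonlinear least-squares,* Inverse Problems **8** (1992), 541–557.

[5] Feige, U., Halldórsson, M.M., Kortsarz, G., and Srinivasan, A., *Approximating the domatic number,* SIAM J. Comput. **32** (2002), 172–195.

[6] Fickus, M., Mixon, D.G., Nelson, A.A., and Wang, Y., *Phase retrieval from very few measurements,* Linear Algebra Appl. **449** (2014), 475–499.

[7] Fienup, J.R., *Phase retrieval algorithms: a comparison,* Appl. Opt. **21** (1982), 2758–2769.

[8] Friedgut, E., Kalai, G., and Naor, A., *Boolean functions whose Fourier transform is concentrated on the first two levels,* Adv. Appl. Math. **29** (2002), 427–437.

[9] Gerchberg, R.W., and Saxton, W.O., *A practical algorithm for the determination of phase from image and diffraction plane pictures,* Optik **35** (1972), 237–246.

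[10] Gottesman, D., Kitaev, A., and Preskill, J., *Encoding a qubit in an oscillator,* Phys. Rev. A **64** (2001), 012310.

[11] Ismagilov, R.S., *On the Pauli problem,* Funct. Anal. Appl. **30** (1996), 138–140.

[12] Janssen, A.J.E.M., *The Zak transform and some counterexamples in time-frequency analysis,* IEEE Trans. Inform. Theory **38** (1992), 168–171.

[13] Kapovich, M., and Millson, J.J., *Universality theorems for configuration spaces of planar linkages,* Topology **41** (2002), 1051–1107.

[14] McDiarmid, C., *On the method of bounded differences,* in Surveys in Combinatorics, Cambridge University Press, 1989, 148–188.

[15] Sahinoglou, H., and Cabrera, S.D., *On phase retrieval of finite-length sequences using the initial time sample,* IEEE Trans. Circuits Syst. **38** (1991), 954–958.

[16] Tognoli, A., *Su una congettura di Nash,* Ann. Scuola Norm. Sup. Pisa **27** (1973), 167–185.

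[17] *The computational complexity of binary phase-mask design,* preprint, arXiv:2612.13744 (2026).
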